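# Stable Max Filtering with Compact Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A max filter bank describes a vector, up to the action of a compact group $G\le O(d)$, by its best-aligned inner products with $n$ templates. We ask when this description is bilipschitz. We prove that $n=2\dim(\mathbb R^d/G)$ generic templates suffice for every compact group, and that this number cannot be lowered in general. To our knowledge, generic stability was previously known only for finite groups and for special actions of infinite groups. We also construct an injective bank that is not bilipschitz, which is impossible for finite groups. For finite groups, we lower the distortion bound for Gaussian templates from about $|G|^{5/2}$ to $O(|G|\sqrt{\log|G|})$, which is tight. For permutation groups, we obtain a bound polynomial in $d$. The proofs adapt an idea from the analysis of ReLU bandits. Once the aligning group elements are frozen, the difference of two max filters is linear in the template, with slope at least the distance between the two orbits.

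## 1 Introduction

Many kinds of data are defined only up to a symmetry. A signal in phase retrieval has no preferred global phase, an image in cryo-electron microscopy has no preferred rotation, and a graph has no preferred vertex order. Formally, a compact group $G\le O(d)$ acts on $\mathbb R^d$, and the object of interest is the orbit $Gx$. To apply Euclidean methods to such data, one needs invariant features that preserve distances between orbits up to a bounded factor (Cahill et al., 2024).

Max filtering, introduced by Cahill et al. (2025), supplies invariant features for any such group. Given templates $z_1,\dots,z_n\in\mathbb R^d$, the *max filter bank* is the map
$$
x\mapsto\Big(\max_{g\in G}\langle gx,z_i\rangle\Big)_{i\in[n]} .
$$
It is known that $2d$ generic templates separate orbits (Cahill et al., 2025; Mixon & Qaddura, 2025). Cahill et al. (2025) asked whether a bank that separates orbits must be bilipschitz, and Balan & Tsoukanis (2023) proved this for finite groups.

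Much less is known for infinite groups. Qaddura (2025) proved that sufficiently many generic templates give a bank that is *locally* bilipschitz at orbits of maximal dimension. This gives a global guarantee when all nonzero orbits have that dimension. It leaves two questions open for general compact groups: is a generic bank bilipschitz, and is every injective bank bilipschitz? A third question remains even for finite groups: how large is the distortion? The best general bound that we know of is of order $|G|^{5/2+o(1)}$ (Mixon & Qaddura, 2025), and Cahill et al. (2026) note that the available bounds are not believed to be tight.

**Contribution.** We answer the first two questions, and we determine the worst-case distortion of Gaussian banks as a function of $|G|$. *Our main result is that $2\dim(\mathbb R^d/G)$ generic templates give a globally bilipschitz bank for every compact group* (Theorem 4.3). There is a group for which one fewer template fails on an open set of banks (Proposition 5.1). *In contrast, injectivity alone does not imply stability, already for a circle acting on $\mathbb R^5$* (Proposition 5.2).

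Our starting point is the work of Xu et al. (2024) on bandits with ReLU rewards. They observe that a ReLU network becomes a linear model once its gates are frozen. They also recover its neurons, up to signs and order, by cutting the input space into segments and controlling those on which gates switch. Their network is a max filter for the group of sign changes, plus a linear term:
$$
\sum_{i\in[k]}\max\{\theta_i^\top x,0\}=\frac12\sum_{i\in[k]}\theta_i^\top x+\frac12\max_{s\in\{\pm1\}^k}\langle s,\Theta x\rangle .
$$
This suggests treating the maximizing group element as the gate. If we freeze the gates $g$ and $g'$ of two signals $x$ and $y$, the difference of their filters becomes $\langle gx-g'y,z\rangle$. *Whatever the gates are, this linear function of the template has slope at least the distance between the orbits.* We therefore vary the template and keep the signals fixed, so the singularities of the orbit space never enter the analysis.

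The same argument gives explicit bounds (Theorem 4.4). *For a finite group, $O(d\log(2|G|))$ Gaussian templates achieve distortion $O(|G|\sqrt{\log(2|G|)})$.* This is tight for Gaussian templates, and no choice of templates improves the exponent of $|G|$ (Proposition 5.3). For groups of coordinate permutations, whose order can be $d!$, the distortion is $O(d^{5/2})$.

### 1.1 Other Related Work

Max filtering with $G=\{\pm I\}$, or with unit complex scalars, is phase retrieval. There, injectivity is known to imply stability in finite dimensions (see Cahill et al., 2016). Mixon & Packer (2023) and Tsoukanis (2026) study reflection groups. Dym & Gortler (2025) prove injectivity of general families of invariants by counting dimensions, and we use their method in our counterexample. Dym et al. (2025) obtain polynomial distortion for point clouds with a different embedding, based on sorting.

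Compact finite-dimensional Alexandrov spaces, which include $S^{d-1}/G$, are known to admit bilipschitz embeddings, including by distances to sufficiently many well-chosen points (Alexander et al., 2024; see also Eriksson-Bique, 2018; Zolotov, 2019). We therefore do not claim embeddability itself as new. Our results concern generic banks of optimal size, and their distortion.

We borrow three further ideas. Deriving uniform lower bounds from anti-concentration is the small-ball method (Mendelson, 2015). Our sampling lemma follows Clarkson & Shor (1989). For finite groups, we use Nazarov's argument with prisms over the facets of a polyhedron (see Klivans et al., 2008).

## 2 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. *Gaussian templates* are independent samples from $\gamma$. The letter $C$ denotes an absolute constant that may change between occurrences, and subscripts indicate any other dependence. A property holds *generically* if it holds outside the zero set of a nonzero polynomial.

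**Orbit Space.** Throughout, $G$ is an arbitrary compact subgroup of $O(d)$. The distance between the orbits of $x$ and $y$ is
$$
\delta(x,y)=\min_{g\in G}\|x-gy\| .
$$
The dimension of the orbit space is
$$
c=\dim(\mathbb R^d/G)=d-\max_x\dim(Gx).
$$
Orbits lie in spheres, so $1\le c\le d$. For finite groups, $c=d$.

**Max Filter Bank.** Let $h_x(z)=\max_{g\in G}\langle gx,z\rangle$. This function is $G$-invariant and positively homogeneous in each of $x$ and $z$. For templates $Z=(z_1,\dots,z_n)$, let $\Phi_Z(x)=(h_x(z_i))_{i\in[n]}$, and define
$$
\alpha(Z)=\inf_{\delta(x,y)>0}\frac{\|\Phi_Z(x)-\Phi_Z(y)\|}{\delta(x,y)},
\qquad
\beta(Z)=\sup_{\delta(x,y)>0}\frac{\|\Phi_Z(x)-\Phi_Z(y)\|}{\delta(x,y)} .
$$
We call the bank *injective* if it separates orbits, and *bilipschitz* if $\alpha(Z)>0$. Its *distortion* is $\beta(Z)/\alpha(Z)$, understood as infinite when $\alpha(Z)=0$.

The upper constant is always finite. Indeed, choose representatives with $\|x-y\|=\delta(x,y)$, and note that $|h_x(z)-h_y(z)|\le\max_g|\langle x-y,gz\rangle|$. This gives the known bound (Mixon & Qaddura, 2025)
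$$
\beta(Z)\le\max_{g_1,\dots,g_n\in G}\big\|[\,g_1z_1\ \cdots\ g_nz_n\,]\big\|_{\mathrm{op}}\le\Big(\sum_{i\in[n]}\|z_i\|^2\Big)^{1/2}. \tag{1}
$$
Our task is to bound $\alpha(Z)$ from below.

## 3 Orbit Separation by a Single Filter

We first show that one random template is unlikely to confuse two given orbits, at the scale of their distance. Write $F_{x,y}=h_x-h_y$. For a finite group, the gates are constant near almost every template. For an infinite group, they can move continuously, but they can still be frozen to first order.

**Lemma 3.1.** *For all $x,y$, the function $F_{x,y}$ is Lipschitz, and $\|\nabla F_{x,y}(z)\|\ge\delta(x,y)$ for almost every $z$.*

*Proof.* Both $h_x$ and $h_y$ are Lipschitz, so both are differentiable at almost every $z$. Fix such a $z$, and let $g$ and $g'$ attain the two maxima there. The function $h_x-\langle gx,\cdot\rangle$ is nonnegative and vanishes at $z$, so $\nabla h_x(z)=gx$. Likewise, $\nabla h_y(z)=g'y$. Hence $\|\nabla F_{x,y}(z)\|=\|gx-g'y\|\ge\delta(x,y)$. $\square$

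For $\delta(x,y)>0$ and $t>0$, define the *confusion set*
$$
E_{x,y}(t)=\{z\in\mathbb R^d : |F_{x,y}(z)|\le t\,\delta(x,y)\},
$$
and let
$$
\kappa(G)=\sup_{\delta(x,y)>0,\ t>0}\frac{\gamma(E_{x,y}(t))}{t}.
$$
If the gates never changed, a confusion set would be a slab of width at most $2t$. The next result shows that changes of gates increase its measure by at most a bounded factor.

**Proposition 3.2.** *The following hold.*

1. *For every compact $G$, we have $\kappa(G)<\infty$.*
2. *If $G$ is finite, then $\kappa(G)\le4|G|$.*
3. *If $G$ consists of signed permutation matrices, then $\kappa(G)\le4d^2$.*
4. *Fix a compact group $H\le O(r)$. Suppose $G=\rho(H)$ for a representation $\rho$ whose entries are polynomials of degree at most $k$, where $k\ge1$. Then $\kappa(G)\le d\,(2k)^{C_H}$.*

Appendix A contains the proof. Informally, a steep function can spend a long time near zero only by crossing the same levels many times, and the algebraic structure of $G$ limits the number of crossings. The bound is uniform over pairs of orbits, including pairs that approach each other near a singular orbit. Part 4 covers, for example, band-limited signals under $SO(2)$ or $SO(3)$.

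## 4 Guarantees for Max Filter Banks

We now pass from one pair of orbits to all pairs. We first treat generic banks with few templates, and then show that more templates give explicit distortion.

### 4.1 From One Filter to a Bank

If $\alpha(Z)<t$, then all the templates lie in one confusion set $E_{x,y}(t)$. For a fixed pair and Gaussian templates, this has probability at most $(\kappa(G)t)^n$.

**Challenges.** A union bound over a net of pairs would require control of $F_{x,y}/\delta(x,y)$ as $(x,y)$ varies. This ratio is badly behaved as $\delta(x,y)\to0$, which is exactly where stability can fail. We avoid the issue by counting which subsets of templates can be confused together.

Call $I\subseteq[N]$ a *trace* on $z_1,\dots,z_N$ at level $t$ if
$$
I=\{i : z_i\in E_{x,y}(t)\}
$$
for some pair with $\delta(x,y)>0$. Let $\Pi(N)$ be the largest possible number of traces, over all choices of $t$ and $z_1,\dots,z_N$.

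**Lemma 4.1.** *Suppose $\kappa(G)t\le\epsilon\le1/2$. The probability that $k\ge1$ Gaussian templates lie in a common confusion set at level $t$ is at most $(4\epsilon)^k\,\Pi(\lceil k/\epsilon\rceil)$.*

**Lemma 4.2.** *For every compact $G$ and $N\ge1$, we have $\Pi(N)\le C_GN^{2c-1}$. If $G$ is finite and $N\ge2d+1$, then also $\Pi(N)\le(C|G|^2N/d)^{2d+1}$.*

Both lemmas are proved in Appendix B. The exponent $2c-1$ counts the parameters of two orbits, less one for their common scale.

### 4.2 Generic Templates

**Theorem 4.3.** *Let $G\le O(d)$ be compact, and let $n\ge2c$. Then $\Phi_Z$ is bilipschitz for generic $Z\in(\mathbb R^d)^n$. Moreover, Gaussian templates satisfy*
$$
\mathbb P[\alpha(Z)<t]\le C_{G,n}\,t^{\,n-2c+1}\qquad\text{for all }t>0 .
$$

*Proof Sketch.* Apply Lemma 4.1 with $k=n$ and $\epsilon=\kappa(G)t$. The first factor is of order $t^n$, and Lemma 4.2 bounds the second by a multiple of $t^{-(2c-1)}$. Letting $t\to0$ shows that the unstable banks form a null set. This set is semialgebraic, so it lies in an algebraic hypersurface. $\square$

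The details appear in Appendix B. In particular, $2d$ generic templates are always stable, so stability costs no more templates than the known guarantee for injectivity.

### 4.3 Gaussian Templates

With more templates, we can require that at least half of them distinguish each pair of orbits.

**Theorem 4.4.** *For every compact $G$, there is an $n_0(G)$ with the following property. For $n\ge n_0(G)$ Gaussian templates, with probability at least $1-2^{1-n/2}$,*
$$
\frac{\beta(Z)}{\alpha(Z)}\le C\,\kappa(G)\,\min\Big\{\sqrt d,\ \sqrt{\log(2|G|)}\Big\}.
$$
*For finite $G$, one can take $n_0(G)=Cd\log(2|G|)$. In particular, the distortion is at most*

- *$C|G|\sqrt{\log(2|G|)}$ for every finite group;*
- *$Cd^{5/2}$ for every group of signed permutation matrices;*
- *$Cd^{3/2}(2k)^{C_H}$ in the setting of Proposition 3.2(4).*

*Proof Sketch.* Take $t=1/(64\kappa(G))$, and apply Lemma 4.1 to every subset of $\lceil n/2\rceil$ templates. The number of traces grows polynomially in $n$, while the remaining factors decay exponentially. So, with high probability, every confusion set misses at least half of the templates, and $\alpha(Z)\ge t\sqrt{n/2}$. Gaussian concentration bounds $\beta(Z)$ through (1). $\square$

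Appendix C gives the full argument. As an example, consider weighted graphs on $v$ vertices, with $S_v$ acting by relabeling. Bounds that are polynomial in $|G|$ are superexponential in $v$, whereas Theorem 4.4 gives distortion $O(v^{9/2}\sqrt{\log v})$.

## 5 Examples

Three examples show the limits of these guarantees. Their proofs are in Appendix D. The first shows that $2c$ cannot be replaced by $2c-1$ in Theorem 4.3.

**Proposition 5.1.** *Let $G=\{\pm I_2\}\times\{\pm I_2\}$ act on $\mathbb R^4$, so that $2c=8$. There is a nonempty open set of banks with seven templates, none of which is injective.*

The second shows that "generic" cannot be replaced by "injective". Thus the theorem of Balan & Tsoukanis (2023) does not extend to compact groups.

**Proposition 5.2.** *Let the unit complex numbers act on $\mathbb C^2\times\mathbb R$ by $\omega\cdot(x,s)=(\omega x,s)$. For every $n\ge8$, there is an injective bank with $n$ templates that is not bilipschitz.*

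The third matches our bound for finite groups. Its first assertion comes from planar rotations, a standard test case for max filtering.

**Proposition 5.3.** *Let $G$ be the group of cyclic shifts of $\mathbb R^m$, where $m=|G|\ge3$. Every bank has distortion at least $2m/\pi^2$. For any number of Gaussian templates, the distortion is at least $m\sqrt{\log m}/C$ with probability at least $1/2$.*

## 6 Conclusion

For every compact group, a generic max filter bank with $2\dim(\mathbb R^d/G)$ templates is bilipschitz, although an injective bank need not be. For sufficiently large Gaussian banks, the worst-case distortion over groups of order $m$ is $\Theta(m\sqrt{\log m})$. Both positive results come from freezing the alignment and viewing the filter as a function of its template.

Some quantitative questions remain. We do not know whether designed templates can remove the factor $\sqrt{\log m}$ for every finite group. For permutation groups, our results place the optimal exponent of $d$ between $1$ and $5/2$. Finally, our guarantees concern stability only, and the cost of evaluating a max filter still depends on the group.

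## Impact Statement

This is a theoretical study of invariant representations, and we do not foresee direct societal risks from it.

## A Proof of Proposition 3.2

### A.1 Intuition

We cut the template space into lines parallel to the coordinate axes. By Lemma 3.1, at almost every point the function $F_{x,y}$ is steep along at least one of them. It therefore suffices to bound how often it crosses a level on a line. For finite groups, we can do better by using symmetry to freeze the gate of $x$ completely. What remains is a maximum of linear functions, each of which is steep.

### A.2 Proof of Proposition 3.2

Fix $x,y$ with $\delta=\delta(x,y)>0$, and write $F=F_{x,y}$.

**Step 1.** Let $B$ be the supremum of the number of connected components of
$$
\{\tau\in\mathbb R : F_{x',y'}(z+\tau e_j)=s\} \tag{2}
$$
over all $x',y',z\in\mathbb R^d$, $j\in[d]$ and $s\in\mathbb R$. We claim that
$$
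\kappa(G)\le dB. \tag{3}
$$
Assume $B<\infty$, and let $f(\tau)=F(z+\tau e_j)$. The level sets of $f$ are disjoint, so only countably many of them contain an interval. Every other level set has at most $B$ points. By the area formula (Lemma E.4), for every $a>0$,
$$
\int_{\{|f|\le a\}}|f'(\tau)|\,d\tau=\int_{-a}^a\#f^{-1}(s)\,ds\le2aB .
$$
Now let $z\sim\gamma$, and condition on all coordinates except the $j$-th. That coordinate has density at most $(2\pi)^{-1/2}<1/2$. Therefore
$$
\mathbb E\big[|\partial_jF(z)|\,\mathbb 1(|F(z)|\le a)\big]\le aB .
$$
By Lemma 3.1, $\sum_j|\partial_jF|\ge\|\nabla F\|\ge\delta$ almost everywhere. Summing over $j$ gives $\delta\,\mathbb P[|F(z)|\le a]\le daB$. Taking $a=t\delta$ proves (3).

**Step 2.** We prove parts 1 and 4. By Lemma E.1, $G$ is a real algebraic set. Hence $(x,z)\mapsto h_x(z)$ and $(x,y)\mapsto\delta(x,y)$ are semialgebraic, by Lemma E.2(a).

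Membership in (2) is thus determined by the signs of a fixed finite list of polynomials in $(\tau,x',y',z,s)$. Once $(x',y',z,s)$ is fixed, each of these polynomials either vanishes identically in $\tau$ or has a bounded number of roots. The signs are constant between consecutive roots. So $B<\infty$, which proves part 1.

For part 4, fix $(x',y',z,j,s)$, and put
$$
A(u,\tau)=\langle\rho(u)x',z+\tau e_j\rangle,\qquad A'(u,\tau)=\langle\rho(u)y',z+\tau e_j\rangle .
$$
These are polynomials of degree at most $k+1$ in $r^2+1$ variables. A number $\tau$ belongs to (2) exactly when there exist $u,u'\in H$ such that, for all $w\in H$,
$$
A(w,\tau)\le A(u,\tau),\qquad A'(w,\tau)\le A'(u',\tau),\qquad A(u,\tau)-A'(u',\tau)=s .
$$
The numbers of variables and polynomials in this formula depend only on $H$, as do the degrees of the equations defining $H$. Lemma E.2(d) gives $B\le(2k)^{C_H}$, and (3) proves part 4.

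**Step 3.** Suppose $G$ consists of signed permutation matrices. Then $\tau\mapsto h_{x'}(z+\tau e_j)$ is a maximum of finitely many affine functions with slopes in $\{\pm x'_1,\dots,\pm x'_d\}$. It is therefore convex, with at most $2d$ affine pieces. A difference of two such functions is affine on each of at most $4d$ closed intervals that cover $\mathbb R$. Each interval meets a level set in a connected set, possibly empty. So $B\le4d$, which proves part 3.

**Step 4.** Suppose $G$ is finite. Let $V=\{z : h_x(z)=\langle x,z\rangle\}$ be the region where the identity is a gate for $x$. The sets $gV$, for $g\in G$, cover $\mathbb R^d$, and both $F$ and $\gamma$ are $G$-invariant.

Let $v_1,\dots,v_l$ be the distinct vectors of the form $gy-x$. Each has norm at least $\delta$. On $V$, we have $-F=M$, where $M(z)=\max_{j\in[l]}\langle v_j,z\rangle$. Consequently,
$$
\gamma(E_{x,y}(t))\le|G|\,\gamma(E_{x,y}(t)\cap V)\le|G|\,\mathbb P[|M(z)|\le t\delta]. \tag{4}
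$$

Let $\varphi$ and $Q$ be the density and the upper tail function of $N(0,1)$. Define
$$
K_s=\{z : M(z)\le s\},\qquad q_j(s)=\mathbb P[z\in K_s\mid\langle v_j,z\rangle=s],
$$
where the conditional law is the usual Gaussian on the hyperplane. The maximum defining $M$ is almost surely attained at a unique index. So $M(z)$ has density
$$
p(s)=\sum_{j\in[l]}\frac{\varphi(s/\|v_j\|)}{\|v_j\|}\,q_j(s).
$$
For $s\ne0$, consider the prisms
$$
P_j=\big\{w+\lambda v_j/\|v_j\| \ :\ w\in K_s,\ \langle v_j,w\rangle=s,\ \lambda>0\big\}.
$$
The components of $z$ along and orthogonal to $v_j$ are independent. Hence $\gamma(P_j)=Q(s/\|v_j\|)\,q_j(s)$.

These prisms are disjoint. Indeed, the unique nearest point of $K_s$ to $w+\lambda v_j/\|v_j\|$ is $w$. A point of $P_i\cap P_j$ would therefore have the same base point $w$ and the same direction in both prisms. Then $v_i$ is a positive multiple of $v_j$, and $\langle v_i,w\rangle=\langle v_j,w\rangle=s\ne0$, so $i=j$. It follows that
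$$
\sum_{j\in[l]}Q(s/\|v_j\|)\,q_j(s)\le1 .
$$

The ratio $\varphi/Q$ is increasing, and $\varphi(1)/Q(1)<2$. If $0<|s|\le\delta$, then $s/\|v_j\|\le1$ for every $j$, and so $p(s)\le2/\delta$. Thus $\mathbb P[|M(z)|\le t\delta]\le4t$ for $t\le1$. The same bound is trivial for $t>1$. Together with (4), this proves part 2. $\square$

## B Proof of Theorem 4.3

We derive the theorem from Lemmas 4.1 and 4.2, and then prove the two lemmas.

Write $\kappa=\kappa(G)$. It is finite by Proposition 3.2, and it is positive because $\gamma(E_{x,y}(t))\to1$ as $t\to\infty$. If $\alpha(Z)<t$, then some pair satisfies $\|\Phi_Z(x)-\Phi_Z(y)\|<t\,\delta(x,y)$, so all $n$ templates lie in $E_{x,y}(t)$. For $\kappa t\le1/2$, the two lemmas give
$$
\mathbb P[\alpha(Z)<t]\le(4\kappa t)^n\,C_G\Big(\frac{2n}{\kappa t}\Big)^{2c-1}=C_{G,n}\,t^{\,n-2c+1}.
$$
After enlarging the constant, this also holds for $\kappa t>1/2$.

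The exponent is positive because $n\ge2c$. Therefore $\{Z:\alpha(Z)=0\}$ has Lebesgue measure zero. This set is defined by a first-order formula in the semialgebraic functions $h$ and $\delta$, so it is semialgebraic. By Lemma E.2(c), it lies in the zero set of a nonzero polynomial. $\square$

### B.1 Proof of Lemma 4.1

Let $p$ be the probability in question. Put $N=\lceil k/\epsilon\rceil$, and draw $N$ Gaussian templates. All events below are semialgebraic, and hence measurable.

Fix values of $z_1,\dots,z_k$ that lie in a common confusion set $E$. Since $\gamma(E)\le\epsilon\le1/2$ and $N-k\le k/\epsilon$, the remaining templates all avoid $E$ with probability at least
$$
(1-\epsilon)^{N-k}\ge(1-\epsilon)^{k/\epsilon}\ge4^{-k}.
$$
In that case, $[k]$ is a trace. By Fubini's theorem, $[k]$ is a trace with probability at least $4^{-k}p$. By symmetry, the same holds for every $k$-element subset of $[N]$. There are never more than $\Pi(N)$ traces, so
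$$
\binom Nk4^{-k}p\le\Pi(N).
$$
The lemma follows from $\binom Nk\ge(N/k)^k\ge\epsilon^{-k}$. $\square$

### B.2 Proof of Lemma 4.2

**Step 1.** Let $\Sigma\subseteq\mathbb R^d$ consist of the lexicographically largest point of each orbit. These points exist because orbits are compact. The set $\Sigma$ is semialgebraic and is closed under multiplication by positive scalars.

We check that $\dim\Sigma=c$. Let $\mathfrak p$ be the polynomial map of Lemma E.1, whose fibers are the orbits. It maps $\Sigma$ bijectively onto $\mathfrak p(\mathbb R^d)$. By Lemma E.2(b), $\dim\Sigma$ therefore equals the maximal rank $r_0$ of the differential of $\mathfrak p$.

This rank is maximal on a nonempty Zariski-open set. So is $\dim(Gx)$, which is the rank of the map $X\mapsto Xx$ on the Lie algebra of $G$. At a point where both are maximal, the constant rank theorem gives $\dim(Gx)=d-r_0$. Hence $r_0=c$.

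**Step 2.** A confusion set is unchanged if we replace $x$ and $y$ by other points of their orbits, or multiply both by the same positive scalar. Thus every confusion set comes from a pair in
$$
\mathcal P=\{(x,y)\in\Sigma\times\Sigma : x\ne y,\ \|x\|^2+\|y\|^2=1\}.
$$
Scaling embeds $(0,\infty)\times\mathcal P$ in $\Sigma\times\Sigma$, so $\dim\mathcal P\le2c-1$. By Lemma E.2(b), $\mathcal P$ is covered by the images of finitely many semialgebraic maps $\psi:\mathbb R^{2c-1}\to\mathcal P$.

For each such $\psi$, the condition $z\in E_{\psi(u)}(t)$ is determined by the signs of a fixed finite list of polynomials in $(u,z,t)$. Fix $t$ and $z_1,\dots,z_N$. The trace is then determined by the signs of at most $C_GN$ polynomials in $u\in\mathbb R^{2c-1}$, of degree at most $C_G$. Lemma E.3 bounds the number of sign patterns by $C_GN^{2c-1}$. Summing over the maps $\psi$ proves the first claim.

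**Step 3.** Let $G$ be finite. The inequality $h_x(z)-h_y(z)\le s$ holds exactly when, for every $g$, there is a $g'$ with $\langle gx-g'y,z\rangle\le s$. The same description applies with $x$ and $y$ exchanged. So the condition $|F_{x,y}(z)|\le s$ is determined by the signs of the $2|G|^2$ expressions
$$
\langle gx-g'y,z\rangle\pm s,\qquad g,g'\in G .
$$
These are linear in $(x,y,s)\in\mathbb R^{2d+1}$. Letting $s$ vary freely can only increase the number of traces. The second claim now follows from Lemma E.3, applied to $2|G|^2N$ linear forms. $\square$

## C Proof of Theorem 4.4

Put $k=\lceil n/2\rceil$ and $t=1/(64\kappa(G))$. Choose $n_0(G)\ge d$ such that
$$
\Pi(64k)\le2^k\qquad\text{whenever }n\ge n_0(G).
$$
This is possible because $\Pi$ grows polynomially. For finite $G$, Lemma 4.2 shows that it suffices to have $k\ge 2d+1$ and $(2d+1)\log_2(C|G|^2k/d)\le k$. Both hold once $k\ge Cd\log(2|G|)$, for a large enough absolute constant.

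We first bound $\alpha(Z)$. There are at most $2^n\le4^k$ subsets of $k$ templates. By Lemma 4.1 with $\epsilon=1/64$, the probability that one of these subsets lies in a confusion set at level $t$ is at most
$$
4^k\cdot16^{-k}\cdot\Pi(64k)\le2^{-k}\le2^{-n/2}.
$$
Outside this event, every pair with $\delta(x,y)>0$ has at least $n/2$ templates with $|F_{x,y}(z_i)|>t\,\delta(x,y)$. Hence
$$
\alpha(Z)\ge\frac{\sqrt{n/2}}{64\,\kappa(G)}. \tag{5}
$$

We next give two bounds on $\beta(Z)$. By (1) and Lemma E.5, we have $\beta(Z)\le\sqrt{nd}+\sqrt n$, except with probability $e^{-n/2}$.

If $G$ is finite, each of the $|G|^n$ matrices in (1) has independent standard Gaussian entries. Lemma E.5 and a union bound then give
$$
\beta(Z)\le\sqrt n+\sqrt d+\sqrt{n(1+2\log|G|)}\le C\sqrt{n\log(2|G|)},
$$
again except with probability $e^{-n/2}$.

We use whichever of the two bounds is smaller, and divide by (5). The total failure probability is at most $2^{-n/2}+e^{-n/2}\le2^{1-n/2}$. The three special cases follow from Proposition 3.2. $\square$

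## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

For a signal $(u,u')$ and a template $(a,b)$ in $\mathbb R^2\times\mathbb R^2$, the filter equals $|\langle u,a\rangle|+|\langle u',b\rangle|$. Let $x=(e_1,e_1)$ and $y=(e_2,e_2)$, which lie in different orbits. Consider the templates
$$
z=\big((a_1,\sigma a_2),(b_1,\sigma'b_2)\big),\qquad a_1,a_2,b_1,b_2>0,\quad a_1+b_1=a_2+b_2,\quad\sigma,\sigma'\in\{\pm1\}.
$$
All four inner products in $F_{x,y}(z)$ are nonzero, so the gates are constant near $(x,y,z)$. That is, for $x'=(u,u')$ near $x$, $y'=(v,v')$ near $y$, and $\tilde z=(\tilde a,\tilde b)$ near $z$, the value $F_{x',y'}(\tilde z)$ equals
$$
L_{\tilde z}(x',y'):=\langle u,\tilde a\rangle+\langle u',\tilde b\rangle-\sigma\langle v,\tilde a\rangle-\sigma'\langle v',\tilde b\rangle .
$$
We regard $L_{\tilde z}$ as a linear form on all of $\mathbb R^8$. At $\tilde z=z$, it is
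$$
L_z=(a_1u_1+b_1u_1'-a_2v_2-b_2v_2')+\sigma(a_2u_2-a_1v_1)+\sigma'(b_2u_2'-b_1v_1').
$$

Suppose that a vector is annihilated by all these forms. Varying the signs shows that each of the three brackets vanishes. Each of $(a_1,a_2)$ and $(b_1,b_2)$ can be an arbitrary positive pair, so $u_2=v_1=u_2'=v_1'=0$. The first bracket vanishes on an open subset of the hyperplane $a_1+b_1=a_2+b_2$, so $u_1=u_1'=v_2=v_2'$. The common kernel is therefore the line spanned by $(x,y)$.

We can thus choose seven such templates whose forms are linearly independent. The kernel of a $7\times8$ matrix of rank seven varies continuously with the matrix. So, after any sufficiently small perturbation of the templates, the seven forms vanish at some $(x',y')$ close to $(x,y)$. The gates are unchanged there, and $\delta(x',y')>0$. The perturbed bank therefore takes the same value on two distinct orbits. $\square$

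### D.2 Proof of Proposition 5.2

Here $d=5$ and $c=4$. For $w\in\mathbb C$, take the template $z_w=((1,\bar w),-\operatorname{Re}w)$. Then
$$
h_{(x,s)}(z_w)=|x_1+wx_2|-s\operatorname{Re}w .
$$

First, no finite bank of these templates is bilipschitz. For $\epsilon>0$, the orbits of $((1,\epsilon),\epsilon)$ and $((1,0),0)$ are at distance at least $\epsilon$. However, the difference of their filters satisfies
$$
0\le|1+\epsilon w|-\epsilon\operatorname{Re}w-1\le\epsilon^2|w|^2/2 .
$$
The upper bound uses $\sqrt{1+u}\le1+u/2$. Letting $\epsilon\to0$ gives $\alpha(Z)=0$.

It remains to choose $w_1,\dots,w_n$ that make the bank injective. For points $(x,s)$ and $(y,s')$ in distinct orbits, put
$$
D(w)=|x_1+wx_2|-|y_1+wy_2|-(s-s')\operatorname{Re}w .
$$
We claim that $D$ is not identically zero. Suppose that it is.

- If $x_2=y_2=0$, then $|x_1|=|y_1|$ and $s=s'$, so the orbits coincide.
- Otherwise, we may assume $x_2\ne0$. The first term is $|x_2||w-a|$ with $a=-x_1/x_2$, and it is not differentiable at $a$. The second term must also fail to be differentiable there, so $y_2\ne0$ and $-y_1/y_2=a$. Then $(|x_2|-|y_2|)|w-a|=(s-s')\operatorname{Re}w$ for all $w$, which forces $|x_2|=|y_2|$ and $s=s'$. Thus $y=(y_2/x_2)x$, and the orbits coincide.

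Both cases are contradictions, which proves the claim.

The function $D$ is real analytic on the plane with at most two points removed, and this domain is connected. Its zero set therefore has empty interior. Since that set is semialgebraic, it has dimension at most one.

Now let the pair range over the set $\mathcal P$ of Appendix B.2, which has dimension at most seven. Consider the semialgebraic set of tuples consisting of a pair in $\mathcal P$ and $n$ zeros $w_1,\dots,w_n$ of the corresponding $D$. By Lemma E.2(b), it has dimension at most $7+n$. For $n\ge8$, this is less than $2n$, so its projection does not cover $\mathbb C^n$. Any $(w_1,\dots,w_n)$ outside the projection separates all pairs in $\mathcal P$. By invariance and homogeneity, it separates all orbits. $\square$

### D.3 Proof of Proposition 5.3

Let $U$ be the plane spanned by $(\cos(2\pi j/m))_{j\in[m]}$ and $(\sin(2\pi j/m))_{j\in[m]}$, and let $P$ be the orthogonal projection onto $U$. The group acts on $U$ by rotations through multiples of $2\pi/m$. So every unit vector $x\in U$ satisfies
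$$
\cos(\pi/m)\,\|Pz\|\le h_x(z)\le\|Pz\| .
$$
Let $y$ be the rotation of $x$ through $\pi/m$, so that $\delta(x,y)=2\sin(\pi/(2m))\ge2/m$. Put $R^2=\sum_i\|Pz_i\|^2$. Comparing $x$ with $y$, and then $x$ with $0$, gives
$$
\alpha(Z)\le\frac{(1-\cos(\pi/m))R}{2/m}\le\frac{\pi^2R}{4m},\qquad\beta(Z)\ge\frac R2 .
$$
This proves the first assertion.

For Gaussian templates, $\mathbb ER^2=2n$, so $R^2\le8n$ with probability at least $3/4$. Also, $h_{e_1}(z)$ is the maximum of $m$ independent standard Gaussians. It has no atom at zero, and its ratio to $\sqrt{2\log m}$ tends to one in probability. Hence there is an absolute constant $c_0>0$ such that
$$
\mathbb P\big[|h_{e_1}(z)|<c_0\sqrt{\log m}\big]\le1/8\qquad\text{for all }m\ge3 .
$$
By Markov's inequality, with probability at least $3/4$, at least half of the templates satisfy $|h_{e_1}(z_i)|\ge c_0\sqrt{\log m}$. Comparing $e_1$ with $0$ then gives $\beta(Z)\ge c_0\sqrt{(n/2)\log m}$. Both events hold together with probability at least $1/2$, and in that case $\beta(Z)/\alpha(Z)\ge c_0\pi^{-2}\,m\sqrt{\log m}$. $\square$

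## E Useful Lemmas

**Lemma E.1.** *A compact subgroup of $O(d)$ is a real algebraic set, and there is a polynomial map on $\mathbb R^d$ whose nonempty fibers are exactly its orbits.*

*Proof.* The first statement is Chevalley's theorem. The second holds because the invariant polynomials of a compact group are finitely generated and separate orbits. See Onishchik & Vinberg (1990, Chapter 3). $\square$

**Lemma E.2.** *Semialgebraic sets have the following properties.*

*(a) A set defined by a first-order formula in polynomial equations and inequalities is semialgebraic. That is, membership in it is determined by the signs of finitely many polynomials.*

*(b) A semialgebraic set of dimension $D$ is a finite union of sets that are semialgebraically homeomorphic to $\mathbb R^j$ with $j\le D$. Semialgebraic maps do not increase dimension, and semialgebraic bijections preserve it. If all fibers of a semialgebraic map have dimension at most $j$, then the dimension of its domain exceeds that of its image by at most $j$. The image of a polynomial map on $\mathbb R^d$ has dimension equal to the maximal rank of its differential.*

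*(c) A semialgebraic set of Lebesgue measure zero lies in the zero set of a nonzero polynomial.*

*(d) Suppose a subset of $\mathbb R$ is defined by a first-order formula with at most $l$ variables and at most $l$ polynomials, each of degree at most $k\ge1$. Then it has at most $(2k)^{C_l}$ connected components.*

*Proof.* Parts (a)–(c) are in Bochnak et al. (1998, Chapters 2 and 9). Part (d) follows from the bound on the number of cells in a cylindrical decomposition (Basu et al., 2006, Chapter 11). $\square$

**Lemma E.3.** *If $M\ge D\ge1$ and $k\ge1$, then $M$ polynomials of degree at most $k$ on $\mathbb R^D$ realize at most $(CkM/D)^D$ sign patterns in $\{-,0,+\}^M$.*

*Proof.* This is Theorem 6.2.1 of Matoušek (2002). The case $D=1$ follows by counting roots. $\square$

**Lemma E.4.** *If $f:\mathbb R\to\mathbb R$ is Lipschitz and $I$ is an interval, then $\int_{f^{-1}(I)}|f'(\tau)|\,d\tau=\int_I\#f^{-1}(s)\,ds$.*

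*Proof.* This is the area formula in dimension one (Evans & Gariepy, 1992, Section 3.3). $\square$

**Lemma E.5.** *Let $A$ be a $d\times n$ matrix with independent standard Gaussian entries. For $u>0$, each of the events $\|A\|_{\mathrm{op}}>\sqrt n+\sqrt d+u$ and $\|A\|_F>\sqrt{nd}+u$ has probability at most $e^{-u^2/2}$.*

*Proof.* Both norms are $1$-Lipschitz functions of the entries, with means at most $\sqrt n+\sqrt d$ and $\sqrt{nd}$, respectively. The claim follows from Gaussian concentration (Davidson & Szarek, 2001). $\square$
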